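\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Lb}{\mathbf L}
\newcommand{\Lt}{\widetilde{\mathbf L}}
\newcommand{\Kb}{\mathbf K}
\newcommand{\Bb}{\mathbf B}
\newcommand{\Gb}{\mathbf G}
\newcommand{\Wb}{\mathbf W}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dr}{\Delta_\varrho}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\Op}{O_{\mathbb P}}
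\newcommand{\op}{o_{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Edge eigenvalues of sparse random geometric graphs with unbounded support: the sharp radius condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the random-walk Laplacian of the random geometric graph with radius $r$ on $n$ samples from a density on $\R^d$ with Gaussian-type tails. For Gaussian samples with diagonal covariance, Ding and Hu located the eigenvalues of a weighted Laplace operator in its spectrum when $r$ is polynomially larger than $n^{-1/(d+2)}$. We show that $nr^d\to\infty$ suffices for $d\ge2$, that $nr/\log n\to\infty$ suffices for $d=1$, and that both conditions are necessary for recovering the eigenfunctions. For $d\ge2$ the error is $r^2+n^{-1/2}+(nr^d)^{-1+\eps}$, and we identify the bias and the Gaussian fluctuations. The rest of the low spectrum is carried by $o(n)$ vertices, and we find the exact asymptotics of its size. In dimension one this remaining part is just the kernel, so the $k$-th positive eigenvalue of the graph converges to the $k$-th positive eigenvalue of the operator. The proof penalizes the poorly sampled vertices and then removes the penalty with a level-set estimate for eigenvectors.
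\end{abstract}

\section{Introduction}
Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CL} read the geometry of a data set from the bottom of the spectrum of a neighborhood graph. For independent data this graph is a random geometric graph (RGG) \cite{Pen}. The methods are justified by showing that its small eigenvalues, called edge eigenvalues, approach those of a differential operator.

Let $X_1,\dots,X_n$ be i.i.d.\ with density $\varrho$ on $\R^d$, where $d$ is fixed. Take a radius $r=r_n$, an exponent $1\le p\le\infty$ and a function $g:[0,1]\to(0,\infty)$. Put $h(y)=g(\|y\|_p)\one(\|y\|_p\le1)$ and
\[
\Kb_{ij}=h\Big(\frac{X_i-X_j}{r}\Big),\qquad D_i=\sum_{j=1}^n\Kb_{ij},\qquad \Lb_{rw}=\mathbf I-\operatorname{diag}(D_i)^{-1}\Kb .
\]
When $\varrho$ is Gaussian and $r$ is small, the graph has a well-connected center and many small components far out. In between lies a layer where the degrees are of order one. The subject of this paper is how this layer affects the edge eigenvalues, and whether it forces a larger radius than compactly supported data need. Section \ref{sec:related} reviews what is known, and Section \ref{sec:new} describes our answer.

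\subsection{Related results on RGGs and open questions}\label{sec:related}
For densities bounded above and below on a compact manifold, spectral convergence holds when $nr^d\gg\log n$ \cite{GGHS}. Better rates at larger radii were obtained in \cite{CG,GLV}, and Divol \cite{Div} studies the stochastic error under weak assumptions on the sampling measure. Armstrong and Venkatraman \cite{AV} treat homogeneous Poisson clouds in bounded domains at every supercritical intensity. Central limit theorems on closed manifolds were proved in \cite{LGLS} for simple eigenvalues when $nr^{d+4}\gg\log^2n$, and in \cite{BP} for sums over eigenvalue clusters under uniform sampling. The number of components is studied in \cite[Chapter 13]{Pen} for constant $nr^d$, and in \cite{PY} for $nr^d\to\infty$ on compact sets. For connectivity on unbounded domains, see \cite{dK}.

The closest work is that of Ding and Hu, who take $\varrho$ Gaussian with diagonal covariance and $g\in C^2$. Let $\Lb$ be the scaled Laplacian \eqref{eq:L}, let $0=\mu_1<\mu_2\le\cdots$ be the eigenvalues of the limit operator, and let $K_0$ count the eigenvalues of $\Lb$ up to a small constant $\delta$. The main theorem of \cite{DH1} states that, for $n^{-1/(d+4)+\eps}\ll r\ll n^{-\eps}$ and with high probability,
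\begin{equation}\label{eq:DH}
\lambda_{K_0+k}(\Lb)=\mu_{k+1}+o(1)\quad\text{for each fixed }k\ge1,
\end{equation}
and $K_0\le n^{1-2/((d+2)^2+\eta)}$ for a small $\eta>0$. The argument given there does not exclude further eigenvalues above $\delta$. Its counting step applies a consistency estimate, proved for fixed eigenfunctions, to an eigenfunction that may depend on $n$.

In the revised version \cite{DH2} the offset $K_0$ depends on $k$. The result is that, for $n^{-(1-2\eps)/(d+2)}\ll r\ll n^{-\eps/2}$, each $\mu_k$ is matched within $O(n^{-\eps})$ by an eigenvalue of index $O(r^{-d}(\log n)^{d/2})$. Both versions leave open the right range of $r$, the size of $K_0$, general covariances and non-Gaussian samples. Both regard the compact-support condition $nr^d\gg\log n$ as unlikely to be reached.

\subsection{Contributions and new ideas}\label{sec:new}
We reach that condition for $d=1$ and remove its logarithm for $d\ge2$ (Theorem \ref{thm:main}). Proposition \ref{prop:sharp} shows that the eigenfunctions are lost at smaller radii. The best rate improves from about $n^{-2/(d+6)}$ to $n^{-1/2}$ for $d=1$ and $n^{-2/(d+2)+\eps}$ for $d\ge2$, and we obtain a central limit theorem. We also describe the whole low spectral subspace, and Theorem \ref{thm:K} gives an asymptotic formula for $K_0$. For $d=1$ we prove \eqref{eq:DH} itself, down to the sharp radius. For $d\ge2$ we do not prove \eqref{eq:DH} with a common offset; Remark \ref{rem:offset} explains what takes its place. The results cover all nondegenerate Gaussians, as well as bounded signals observed in Gaussian noise.

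Several tools come from elsewhere. We compare graph and continuum functions through cell averages as in \cite{BIK,GGHS}, and measure consistency in a negative Sobolev norm as in \cite{AV,GLV}. Our penalty is similar in spirit to the regularization used against dangling subgraphs in spectral clustering \cite{ZR}. The new points are a consistency estimate that tolerates both holes and a vanishing density, and a transfer from the penalized matrix to $\Lb$ that needs no information on the connectivity of the low-degree layer.

Section \ref{sec:main} states the results and the strategy. Section \ref{sec:op} treats the limit operator, and Section \ref{sec:proof} proves the theorems. The appendices contain standard facts and the remaining proofs.

\medskip\noindent\textbf{Conventions.} Positive constants $c,C$ do not depend on $n$ and may vary between occurrences, and $\asymp$ means equality up to such constants. An event holds w.h.p.\ if its probability tends to one. We write $Y_n=\Op(y_n)$ if $Y_n/y_n$ is tight, and $Y_n=\op(y_n)$ if it tends to zero in probability. Eigenvalues $\lambda_1(\cdot)\le\lambda_2(\cdot)\le\cdots$ are repeated by multiplicity. A function $\phi$ on $\R^d$ is identified with the vector $(\phi(X_i))_i$. The symbol $|\cdot|$ denotes Euclidean length, volume or cardinality.

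\section{Main results and proof strategy}\label{sec:main}
\subsection{Main results}
The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $\varrho=e^{-V}$, where $V\in C^\infty(\R^d)$, each derivative of $V$ of order at least two is bounded, and $x\cdot\nabla V(x)\ge c|x|^2-C$.
\item[(A2)] $g$ is measurable and lies between two positive constants.
\item[(A3)] $r\log^2n\to0$.
\end{enumerate}
Assumption (A1) holds for the density of $Y+\mathcal N_d(0,\Sigma)$, where $\Sigma$ is positive definite and $Y$ is any bounded random vector independent of the noise. Indeed, the derivatives of $x^\top\Sigma^{-1}x/2-V(x)$ are then cumulants of a bounded vector.

With $m_0=\int h$ and $m_2=\int y_1^2h(y)\,dy$, set
\begin{equation}\label{eq:L}
\Lb=\frac{2m_0}{m_2r^2}\Lb_{rw},\qquad a=nr^d,\qquad b=\begin{cases}a,&d\ge2,\\ a/\log n,&d=1,\end{cases}
\end{equation}
and $K_0(\delta)=|\{j:\lambda_j(\Lb)\le\delta\}|$. The matrix $\Lb$ is self-adjoint for
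\[
\ip uv_n=\sum_i\pi_iu_iv_i,\qquad \pi_i=\frac{D_i}{m_0na}.
\]
The norm $\|\cdot\|_n$ and all spectral projections refer to this inner product. The limit operator is
\[
\Dr f=-\varrho^{-2}\operatorname{div}(\varrho^2\nabla f)\qquad\text{on }\cF=L^2(\varrho^2dx).
\]
It has an orthonormal basis of eigenfunctions $\varphi_k$, with eigenvalues $0=\mu_1<\mu_2\le\cdots\to\infty$ (Section \ref{sec:op}).

\begin{theorem}\label{thm:main}
Suppose that $b\to\infty$. Fix $\eps\in(0,1/2)$ and a number $\Lambda>0$ that is not an eigenvalue of $\Dr$. Let $M=|\{k:\mu_k<\Lambda\}|$.
\begin{enumerate}
\item[(i)] There are random indices $i_1<\dots<i_M$ such that
\begin{equation}\label{eq:rate}
\lambda_{i_k}(\Lb)=\mu_k+\Op\big(r^2+n^{-1/2}+b^{-1+\eps}\big),\qquad k\le M.
\end{equation}
More precisely, let $\mu=\mu_{k+1}=\dots=\mu_{k+s}<\Lambda$ have multiplicity $s$, and fix an integer $J\ge2$. Then
\begin{equation}\label{eq:exp}
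\lambda_{i_{k+l}}(\Lb)=\mu+\lambda_l(\Bb_r+\Zb_n)+\Op\big(r^{2J}+r^2n^{-1/2}+b^{-1+\eps}\big),\qquad 1\le l\le s.
\end{equation}
Here $\Bb_r=O(r^2)$ is the deterministic $s\times s$ matrix of Lemma \ref{lem:quasi}, and $\Zb_n$ has the centered entries
\[
(\Zb_n)_{ll'}=\frac2n\sum_{i=1}^n\big[\varrho\,(\nabla\varphi_{k+l}\cdot\nabla\varphi_{k+l'}-\mu\varphi_{k+l}\varphi_{k+l'})\big](X_i).
\]
\item[(ii)] For each fixed $k$ and any sequence $\theta=\theta_n\in(0,1]$,
\[
\big\|\one(|\Lb-\mu_k|>\theta)\,\varphi_k\big\|_n=\Op\big((r^2+b^{-1/2})/\theta\big).
\]
\item[(iii)] The vertex set $S$ defined in \eqref{eq:S} satisfies $|S^c|\le nb^{-1+\eps}$ w.h.p. Uniformly over unit vectors $v$ in the range of $\one(\Lb\le\Lambda)$,
\[
\Big\|\Big(v-\sum_{k\le M}\ip v{\varphi_k}_n\varphi_k\Big)\one_S\Big\|_n=\op(1).
\]
\item[(iv)] Let $\Lt=\Lb+\beta\operatorname{diag}(\one_{S^c})$, where $\beta$ is any sufficiently large constant. Then \eqref{eq:rate} and \eqref{eq:exp} hold with $\lambda_k(\Lt)$ in place of $\lambda_{i_k}(\Lb)$, for every $k\le M$.
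\item[(v)] If $d=1$, then w.h.p.\ $\Lb$ has exactly $M-1$ eigenvalues in $(0,\Lambda]$. Hence, for each fixed $\delta\in[0,\mu_2)$, w.h.p.\ $i_{k+1}=K_0(\delta)+k$ for $1\le k<M$.
\end{enumerate}
\end{theorem}

The condition $b\to\infty$ cannot be weakened. Without it, a fixed proportion of $\varphi_2$ falls into the kernel of $\Lb$.

\begin{proposition}\label{prop:sharp}
If $b\not\to\infty$, then along a subsequence, with probability at least $c$,
\[
\|\one(\Lb=0)\varphi_2\|_n\ge c\max(1,\|\varphi_2\|_n).
\]
\end{proposition}

Next we determine $K_0$. Join the points of a Poisson process of intensity $t$ on $\R^d$ when their $\ell_p$ distance is at most one. Let $\gamma(t)$ be the mean number of finite components per unit volume. Each component is counted at its rightmost point, the one with the largest first coordinate.

\begin{theorem}\label{thm:K}
Suppose that $a\to\infty$. For every fixed $\delta\ge0$,
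\begin{align}
K_0(\delta)&=(1+\op(1))\,r^{-d}\int\gamma(a\varrho(x))\,dx,\label{eq:K1}\\
K_0(\delta)-K_0(0)&=\Op\big(r^{1-d}(\log a)^{d/2}\log n\big).\label{eq:K2}
\end{align}
The integral in \eqref{eq:K1} is of order $(\log a)^{d/2-1}$.
\end{theorem}

\begin{remark}
Under the hypotheses of \cite{DH2}, the error in \eqref{eq:rate} is smaller than the one obtained there, so that result is contained in Theorems \ref{thm:main} and \ref{thm:K}. The choice $r=n^{-1/(d+2)}$ gives the rates quoted in Section \ref{sec:new}. If $n^{-1/(2d)+c}\le r\le n^{-c}$, the remainder in \eqref{eq:exp} is $\op(n^{-1/2})$ for large $J$ and small $\eps$. Since $\sqrt n\,\Zb_n$ converges in law to a Gaussian matrix, this gives a central limit theorem for simple eigenvalues and describes the splitting of multiple ones.
\end{remark}

\begin{remark}\label{rem:offset}
For $d\ge2$ we do not claim that $i_2,\dots,i_M$ are consecutive. That would require control of the relaxation times of near-critical percolation clusters in the low-degree layer. We prove three substitutes. By (ii) and (iii), an eigenvector whose eigenvalue is at most $\Lambda$ and stays away from the $\mu_k$ is concentrated on $S^c$. By (iv), a diagonal perturbation of rank $o(n)$ removes all extra eigenvalues. By \eqref{eq:K2}, the number of positive extra eigenvalues is $\op(K_0)$.
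\end{remark}

\begin{example}
Let $\varrho$ be the density of $\mathcal N_d(0,\Sigma)$, and let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $\Sigma$. After a rotation, the Hermite computation in \cite[Section 3]{DH1} shows that the $\mu_k$ are the numbers $\sum_i2k_i/\sigma_i^2$ with integers $k_i\ge0$. In polar coordinates, \eqref{eq:K1} becomes
\[
K_0(\delta)=(1+\op(1))\,\frac{(2\pi)^{d/2}\sqrt{\det\Sigma}}{\Gamma(d/2)}\Big(\int_0^\infty\frac{\gamma(t)}t\,dt\Big)r^{-d}(\log a)^{d/2-1}.
\]
\end{example}

\begin{example}
Take $d=1$, standard Gaussian samples, $g\equiv1$ and $\delta<2$. Then $\gamma(t)=te^{-t}$, so $K_0=(\sqrt2+\op(1))/(r\sqrt{\log nr})$. For $\varphi_2(x)=2\pi^{1/4}x$, formula \eqref{eq:B} gives $\Bb_r=-7r^2/15+O(r^4)$. Thus, for $n^{-1/2+c}\le r\ll n^{-1/8}$,
\[
\sqrt n\,\big(\lambda_{K_0+1}(\Lb)-2+\tfrac7{15}r^2\big)\Rightarrow\mathcal N\big(0,32/\sqrt3\big).
\]
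\end{example}

\subsection{Proof strategy}
The natural size of the random part of $(\Lb-\mu_k)\varphi_k$ in $\|\cdot\|_n$ is $r^{-1}a^{-1/2}$. This is why \cite{DH2} needs $nr^{d+2}\to\infty$. We test the residual only against vectors of bounded Dirichlet energy, which saves the factor $r^{-1}$. To do so, we replace such a vector by its averages over cells of side comparable to $r$. If $a\ll\log n$, some cells are empty even near the mode of $\varrho$. For $d\ge2$ we extend the averages across these holes, using that the boundary of a hole is connected.

The same interpolation gives a compactness estimate on $S$. The penalized matrix $\Lt$ therefore has no extra eigenvalues, and the resulting spectral gaps allow us to square the residual. A level-set iteration of De Giorgi type then bounds high moments of the eigenvectors of $\Lt$. Since $S^c$ has $\pi$-mass about $b^{-2}$, removing the penalty costs only $b^{-1+\eps}$. For $d=1$, a Hardy inequality along the tails extends the compactness estimate to the whole central component.

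\section{Spectrum of $\Dr$}\label{sec:op}
By (A1), $|\nabla V|\le C(1+|x|)$. For large $|x|$, the radial derivative of $V$ is of order $|x|$ and $V\asymp|x|^2$. Hence, for large $j$ and for $|x-y|\le\sqrt d$,
\begin{equation}\label{eq:level}
|\{j\le V<j+1\}|\asymp j^{d/2-1},\qquad \varrho(y)\le\varrho(x)e^{C(1+|x|)|x-y|}.
\end{equation}
For compactly supported Lipschitz $f$, the identity $\int\operatorname{div}(xf^2\varrho^2)=0$ gives
\begin{equation}\label{eq:hardy}
\int|x|^2f^2\varrho^2\le C\int f^2\varrho^2+C\int|x||f||\nabla f|\varrho^2 .
\end{equation}
By Cauchy--Schwarz and density, $\||x|f\|_\cF\le C\|f\|_{H^1(\varrho^2)}$ on $H^1(\varrho^2)$. With Rellich's theorem, this space embeds compactly in $\cF$. So $\Dr$, defined by the form $\int|\nabla f|^2\varrho^2$, has discrete spectrum, and its kernel consists of the constants.

Let $\cP$ be the algebra of smooth functions with $|\partial^\alpha f|\le C_\alpha e^{C_\alpha|x|}$ for every $\alpha$. A family is \emph{bounded in $\cP$} if the constants $C_\alpha$ can be chosen uniformly.

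\begin{lemma}\label{lem:growth}
If $f$ is in the domain of $\Dr$, $\mu\ge0$ and $\psi=(\Dr-\mu)f\in\cP$, then $f\in\cP$. In particular, $\varphi_k\in\cP$.
\end{lemma}
\begin{proof}
By elliptic regularity $f$ is smooth. Choose $m>0$ with $|\psi|\le C\Theta$, where $\Theta=e^{m|x|}$. Since $\Dr=-\Delta+2\nabla V\cdot\nabla$, we have $(\Dr-\mu)\Theta\ge\Theta$ on $\{|x|\ge R\}$ for all large $R$. Take $A$ with $A\Theta\ge|\psi|$ everywhere and $A\Theta>|f|$ on $\{|x|\le R\}$. Then $F=(\pm f-A\Theta)_+\in H^1(\varrho^2)$ vanishes on this ball. Testing against $F$ gives $\|\nabla F\|_\cF^2\le\mu\|F\|_\cF^2$, so $R^2\|F\|_\cF^2\le C(1+\mu)\|F\|_\cF^2$. For large $R$ this forces $F=0$, that is, $|f|\le A\Theta$. Rescale the ball of radius $(1+|x|)^{-1}$ about $x$ to the unit ball. The coefficients of the equation are then bounded in every $C^k$, and interior Schauder estimates \cite[Chapter 6]{GT} bound the derivatives of $f$.
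\end{proof}

We next correct the eigenfunctions for the nonlocality of the graph. Define
\[
T_rf(x)=\int h(y)f(x+ry)\,dy,\qquad \cA_rf=\frac{2\,(fT_r\varrho-T_r(\varrho f))}{m_2r^2\varrho},\qquad w_r=\frac{T_r\varrho}{m_0\varrho}.
\]
The operator $\cA_r$ is symmetric, because
\begin{equation}\label{eq:sym}
\ip f{\cA_r\phi}_\cF=\frac1{m_2r^{d+2}}\iint h\Big(\frac{x-y}r\Big)(f(x)-f(y))(\phi(x)-\phi(y))\varrho(x)\varrho(y)\,dx\,dy .
\end{equation}
The kernel $h$ is even and $\int yy^\top h=m_2\mathbf I$. So Taylor's formula and \eqref{eq:level} give, for $f\in\cP$ and any $J$,
\[
\cA_rf=\sum_{j<J}r^{2j}\cA^{(j)}f+O(r^{2J}e^{C|x|}),\qquad w_r=\sum_{j<J}r^{2j}w^{(j)}+O(r^{2J}e^{C|x|}).
\]
Here $\cA^{(j)}$ preserves $\cP$, $w^{(j)}\in\cP$, $\cA^{(0)}=\Dr$ and $w^{(0)}=1$. With $\mathcal D=\frac1{24}\int h(y)(y\cdot\nabla)^4dy$,
\[
\cA^{(1)}f=\frac{2\,(f\mathcal D\varrho-\mathcal D(\varrho f))}{m_2\varrho},\qquad w^{(1)}=\frac{m_2\Delta\varrho}{2m_0\varrho}.
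\]

\begin{lemma}\label{lem:quasi}
Let $\Phi=(\varphi_{k+1},\dots,\varphi_{k+s})$ be the row of eigenfunctions for an eigenvalue $\mu$, and let $J\ge2$. For small $r$ there are a row $\Phi_r$ and a symmetric matrix $\Bb_r$ such that $r^{-2}(\Phi_r-\Phi)$ is bounded in $\cP$,
\[
\cA_r\Phi_r=w_r\Phi_r(\mu+\Bb_r)+O(r^{2J}e^{C|x|}),\quad \int\Phi_r^\top\Phi_rw_r\varrho^2=\mathbf I,\quad \int\Phi_r^\top(\cA_r\Phi_r)\varrho^2=\mu+\Bb_r,
\]
and
\begin{equation}\label{eq:B}
\Bb_r=r^2\int\Phi^\top\big(\cA^{(1)}\Phi-\mu w^{(1)}\Phi\big)\varrho^2+O(r^4).
\end{equation}
\end{lemma}
\begin{proof}
We use the Rayleigh--Schr\"odinger recursion. Insert $\widehat\Phi=\Phi+\sum_{1\le j<J}r^{2j}\Phi^{(j)}$ and $\widehat\Bb=\sum_{1\le j<J}r^{2j}\Bb^{(j)}$ into the first identity. At order $r^{2j}$ it reads $(\Dr-\mu)\Phi^{(j)}=\Phi\Bb^{(j)}+F_j$, where $F_j$ has entries in $\cP$ and depends only on earlier terms. The choice $\Bb^{(j)}=-\int\Phi^\top F_j\varrho^2$ makes this equation solvable, and the solution has entries in $\cP$ by Lemma \ref{lem:growth}. Note that $F_1=\mu w^{(1)}\Phi-\cA^{(1)}\Phi$.

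Put $\Gb=\int\widehat\Phi^\top\widehat\Phi w_r\varrho^2=\mathbf I+O(r^2)$ and $\Phi_r=\widehat\Phi\Gb^{-1/2}$, and define $\Bb_r$ by the third identity. It is symmetric by \eqref{eq:sym} and equals $\Gb^{1/2}\widehat\Bb\Gb^{-1/2}+O(r^{2J})$. All the claims follow.
\end{proof}

\section{Proof of main results}\label{sec:proof}
We first fix some notation. The Dirichlet form of the graph is
\[
E_n(u,v)=\ip u{\Lb v}_n=\frac1{m_2nar^2}\sum_{i,j}\Kb_{ij}(u_i-u_j)(v_i-v_j),\qquad E_n(v)=E_n(v,v).
\]
Put $\|v\|_+^2=\|v\|_n^2+E_n(v)$ and $\|\xi\|_-=\sup\{\ip\xi v_n:\|v\|_+\le1\}$. We have $E_n(v)\le Cr^{-2}\|v\|_n^2$, and $\|\chi v\|_+\le C\|v\|_+$ for every $1$-Lipschitz $\chi:\R^d\to[0,1]$.

Divide $\R^d$ into cells $Q_z=\ell(z+[0,1)^d)$, $z\in\Z^d$, with $\ell=r/(2d)$. We identify $z$ with $Q_z$, write $i\in Q_z$ for $X_i\in Q_z$, and let $z(i)$ be the cell of $X_i$. Cells are \emph{adjacent}, written $z\sim z'$, if $\|z-z'\|_\infty=1$. Any two vertices in equal or adjacent cells are joined by an edge. Cells are \emph{linked} if some edge joins them. Linked cells satisfy $\|z-z'\|_\infty\le2d$, a relation that we denote by $z\approx z'$.

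Let $N_z$ be the number of vertices in $Q_z$, and let $\bar v_z$ be the average of $v$ over them (zero if there are none). Set
\[
\nu_z=\E N_z,\quad \varrho_z=\varrho(\ell z),\quad \vol_z=\sum_{i\in Q_z}D_i,\quad \cE_z=\sum_{i\in Q_z}\sum_j\Kb_{ij}(v_i-v_j)^2 .
\]
By (A2) and Jensen's inequality,
\begin{equation}\label{eq:cell1}
N_z\sum_{i\in Q_z}(v_i-\bar v_z)^2\le C\cE_z,\qquad N_zN_{z'}(\bar v_z-\bar v_{z'})^2\le C\cE_z\quad(z\sim z').
\end{equation}
Applying the first bound at both ends of an edge gives
\begin{equation}\label{eq:cell2}
(\bar v_z-\bar v_{z'})^2\le C(\cE_z+\cE_{z'})\qquad(z,z'\text{ linked}).
\end{equation}
On $\{V\le4\log n\}$, the density changes by a factor $1+o(1)$ over distances $O(1/\log n)$. By (A3) this covers distances $O(r\log n)$. In particular $\nu_z\asymp a\varrho_z$ there. Put $\bar\nu_z=\max(\nu_z,\log n)$. If $a\to\infty$, then by \eqref{eq:level} and Chernoff's bounds, w.h.p.\ all samples lie in $\{V\le2\log n\}$ and all cells in $\{V\le3\log n\}$ satisfy
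\begin{equation}\label{eq:counts}
N_z\le C\bar\nu_z,\qquad N_z\ge\nu_z/2\ \text{ if }\nu_z\ge C_1\log n,
\end{equation}
for a large constant $C_1$. On this event, \eqref{eq:cell1} yields
\begin{equation}\label{eq:within}
\vol_z\le C\bar\nu_z^2,\qquad \sum_{i\in Q_z}D_i(v_i-\bar v_z)^2\le C(\log n)\cE_z .
\end{equation}

\subsection{Asymptotics of $K_0$}
\begin{proof}[Proof of Theorem \ref{thm:K}]
We begin with \eqref{eq:K2}. The occupied cells, with the relation of being linked, form a graph of bounded degree with $K_0(0)$ components. Let $m=\lfloor c_1/(r\log n)\rfloor$, with $c_1\le1$ to be chosen. In a rooted spanning tree of each component, repeatedly cut off a minimal descendant subtree with at least $m$ cells. This gives connected pieces of at most $Cm$ cells, and in each component at most one piece has fewer than $m$ cells. By \eqref{eq:level}, the expected number of occupied cells is at most $\sum_z\min(1,\nu_z)\le Cr^{-d}(\log a)^{d/2}$. So the number of pieces is $K_0(0)+\Op(r^{-d}(\log a)^{d/2}/m)$.

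On the event \eqref{eq:counts}, linked cells satisfy
\[
\bar\nu_z^2(\bar v_z-\bar v_{z'})^2\le C\log^2n\sum_{y\approx z}\cE_y .
\]
If $\nu_z\ge2C_1\log n$, this follows from \eqref{eq:cell1} along a shortest path of adjacent cells. Otherwise it follows from \eqref{eq:cell2}. A piece has diameter $O(1/\log n)$, so the $\bar\nu_z$ are comparable on it. Choose one cell in each piece, and suppose that $\bar v$ vanishes at the chosen cells. Sum the last inequality along paths in each piece, using Cauchy--Schwarz and \eqref{eq:within}. This gives
\[
\sum_iD_iv_i^2\le Cm^2\log^2n\sum_z\cE_z,\qquad\text{hence}\qquad \|v\|_n^2\le Cc_1^2E_n(v).
\]
For small $c_1$, the min--max principle shows that $K_0(\delta)$ is at most the number of pieces. This proves \eqref{eq:K2}.

Put $\kappa_n=r^{-d}(\log a)^{d/2-1}$, which tends to infinity. The bound in \eqref{eq:K2} is $o(\kappa_n)$ by (A3), so it remains to count components. Write $t(x)=a\varrho(x)$. Let $p_n(x)$ be the probability that $X_1$ is rightmost in its component, given $X_1=x$. Then $\E K_0(0)=r^{-d}\int t\,p_n\,dx$. A rightmost point has an empty half-ball to its right, so $p_n(x)\le Ce^{-ct(x)}$. Likewise $te^{-Ct}\le\gamma(t)\le te^{-ct}$, where the lower bound comes from isolated points. Summing over the level sets in \eqref{eq:level}, we get
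\begin{equation}\label{eq:shell}
r^{-d}\int\gamma(t(x))\,dx\asymp r^{-d}\int te^{-ct}\,dx\asymp\kappa_n .
\end{equation}
The same sum shows that the region $t\notin[1/T,T]$ contributes at most $\epsilon_T\kappa_n$, where $\epsilon_T\to0$ as $T\to\infty$.

Fix $T$ and an integer $k$, and consider the shell $\{1/T\le t\le T\}$. Uniformly for $x$ in this shell, the rescaled sample within $\ell_p$ distance $kr$ of $x$ is within $o(1)$ in total variation of a Poisson process of intensity $t(x)$. So components of size at most $k$ contribute equally to $t(x)p_n(x)$ and to $\gamma(t(x))$, up to $o(1)$. Larger components contribute at most $t/k$ to $\gamma(t)$. In the sample, a larger component with its rightmost point in the shell has at least $k$ vertices in $\{1/(2T)\le t\le2T\}$. The expected number of such components is thus at most $C_T\kappa_n/k$. Letting $n$, $k$ and $T$ tend to infinity in this order gives
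\[
\E K_0(0)=r^{-d}\int\gamma(t(x))\,dx+o(\kappa_n).
\]
Finally, deleting $X_i$ changes $K_0(0)$ by at most $C$, because its neighbors lie in boundedly many cells. There is no change if every cell $z\approx z(i)$ contains another vertex. By the Efron--Stein inequality and \eqref{eq:shell}, $\operatorname{Var}K_0(0)\le Cn\int\varrho e^{-ct}\le C\kappa_n$. This proves \eqref{eq:K1}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Assume $b\to\infty$, put $\eta=\eps/5<1/10$, and let
\[
\Omega_j=\{\varrho\ge b^{-1+j\eta}\},\qquad \Omega_3\subset\Omega_2\subset\Omega_1 .
\]
Call $z$ \emph{bad} if $\ell z\in\Omega_1$ and $N_z\notin[\nu_z/2,2\nu_z]$. There are finitely many bad cells. For $d\ge2$, the other cells therefore have a unique infinite component $\cG$ for the relation $\sim$. The components of $\Z^d\setminus\cG$ are called \emph{holes}. For $d=1$ we set $\cG=\Z$, so that there are no holes. Let $\cH$ be the set of cells within $\ell_\infty$ distance $2d$ of a hole, and let $H^*$ be the $4d$-neighborhood of a hole $H$. Define
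\begin{equation}\label{eq:S}
S=\{i:X_i\in\Omega_3,\ z(i)\notin\cH\}.
\end{equation}
The next two lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:holes}
Fix $C_0\ge0$. The following statements hold w.h.p. If $d=1$, no cell is bad. If $d\ge2$, each hole has diameter at most $\log n$ in $\Z^d$, its outer boundary $\partial^+H$ is a connected subset of $\cG$, and
\begin{equation}\label{eq:holes}
r^d\sum_H|H^*|^{2d+1}\le\exp(-b^{\eta/2}).
\end{equation}
In every dimension,
\begin{equation}\label{eq:mass}
|S^c|\le nb^{-1+4\eta},\qquad \sum_{i\notin S}\pi_ie^{C_0|X_i|}\le b^{-2+7\eta}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:U}
Write $\zeta_n(F)=n^{-1}\sum_iF(X_i)-\int F\varrho$. For deterministic sequences $\phi,\psi$ bounded in $\cP$,
\begin{align*}
\ip\phi\psi_n&=\ip\phi{w_r\psi}_\cF+\zeta_n(2\varrho\phi\psi)+\Op(r^2n^{-1/2}+a^{-1}),\\
E_n(\phi,\psi)&=\ip\phi{\cA_r\psi}_\cF+\zeta_n(2\varrho\nabla\phi\cdot\nabla\psi)+\Op(r^2n^{-1/2}+a^{-1}).
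\end{align*}
\end{lemma}

The main input is the following proposition, which is proved in Section \ref{sec:prop}.

\begin{proposition}\label{prop:key}
\textup{(a)} Let $J\ge1$. Let $\phi$ and $\lambda$ be deterministic sequences, bounded in $\cP$ and in $\R$ respectively, with $|\cA_r\phi-\lambda w_r\phi|\le Cr^{2J}e^{C|x|}$. Then
\[
\|(\Lb-\lambda)\phi\|_-=\Op(r^{2J}+b^{-1/2}).
\]
\textup{(b)} For every fixed $\tau>0$ there is an integer $M'$ such that, w.h.p., all $v\in\R^n$ satisfy
\[
\|v\one_S\|_n^2\le\tau\|v\|_+^2+C\sum_{k\le M'}\ip v{\varphi_k}_n^2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\beta\ge2^{3+1/\eta}\Lambda$, and put $\Wb=\beta\operatorname{diag}(\one_{S^c})$ and $\Lt=\Lb+\Wb$.

\smallskip\noindent\textbf{Step one: parts (ii) and (iii).} By \eqref{eq:mass}, Proposition \ref{prop:key}(a) also holds for $\Lt$. If $t\ge0$, $\theta\le1$ and $|t-\lambda|>\theta$, then $(1+t)/|t-\lambda|\le C/\theta$. For $\mathbf H\in\{\Lb,\Lt\}$ we have $\mathbf H\ge\Lb$, so the spectral theorem gives
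\begin{equation}\label{eq:proj}
\|\one(|\mathbf H-\lambda|>\theta)\phi\|_+\le C\theta^{-1}\|(\mathbf H-\lambda)\phi\|_-=\Op\big((r^{2J}+b^{-1/2})/\theta\big).
\end{equation}
Taking $\phi=\varphi_k$, $\lambda=\mu_k$ and $J=1$ proves (ii).

By Lemma \ref{lem:U}, any fixed number of the $\varphi_k$ are asymptotically orthonormal, and w.h.p.\ bounded in $\|\cdot\|_+$. Let $v$ be a unit vector in the range of $\one(\mathbf H\le\Lambda)$, and put $v'=v-\sum_{k\le M}\ip v{\varphi_k}_n\varphi_k$. Then $\|v'\|_+\le C$, and $\ip{v'}{\varphi_k}_n=\op(1)$ for each fixed $k$, uniformly in $v$. For $k>M$ this uses \eqref{eq:proj} and $\mu_k>\Lambda$. As $\tau$ is arbitrary, Proposition \ref{prop:key}(b) gives
\begin{equation}\label{eq:loc}
\sup_v\|v'\one_S\|_n=\op(1).
\end{equation}
With $\mathbf H=\Lb$ and \eqref{eq:mass}, this proves (iii).

\smallskip\noindent\textbf{Step two: part (iv).} Suppose that $\Lt$ has more than $M$ eigenvalues in $[0,\Lambda]$. The corresponding subspace then contains a unit vector $v$ orthogonal to $\varphi_1,\dots,\varphi_M$. By \eqref{eq:loc}, $\Lambda\ge\beta\|v\one_{S^c}\|_n^2=\beta-\op(1)$, which fails w.h.p. On the other hand, by \eqref{eq:proj}, each fixed neighborhood of an eigenvalue $\mu<\Lambda$ of multiplicity $s$ w.h.p.\ contains at least $s$ eigenvalues of $\Lt$. So a small neighborhood contains exactly $s$, and their indices are those of $\mu$.

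Let $P$ be the spectral projection of $\Lt$ for this neighborhood, and put $\epsilon_n=r^{2J}+b^{-1/2}$. After an orthogonal change of basis that diagonalizes $\Bb_r$, the entries of $\Phi_r$ satisfy the hypothesis of Proposition \ref{prop:key}(a) with $\lambda=\mu+O(r^2)$. By \eqref{eq:proj}, each entry $\phi_l$ of $\Phi_r$ therefore satisfies $\|(1-P)\phi_l\|_+=\Op(\epsilon_n)$. Since $P$ commutes with $\Lt$, dropping $P$ in the two matrices below changes them by $\Op(\epsilon_n^2)$. Lemmas \ref{lem:quasi} and \ref{lem:U} and \eqref{eq:mass} then give
\begin{align*}
\Gb&:=\big(\ip{P\phi_l}{P\phi_{l'}}_n\big)_{l,l'}=\mathbf I+\Op(n^{-1/2}+\epsilon_n^2),\\
\mathbf A&:=\big(\ip{P\phi_l}{(\Lt-\mu)P\phi_{l'}}_n\big)_{l,l'}=\Bb_r+\Zb_n+\Op(r^2n^{-1/2}+\epsilon_n^2).
\end{align*}
The eigenvalues of $\Lt-\mu$ on the range of $P$ are those of $\Gb^{-1/2}\mathbf A\Gb^{-1/2}$. This matrix also equals $\Bb_r+\Zb_n+\Op(r^2n^{-1/2}+\epsilon_n^2)$, because $\Bb_r=O(r^2)$ and $\Zb_n=\Op(n^{-1/2})$. Weyl's inequality proves (iv).

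\smallskip\noindent\textbf{Step three: moments of the penalized eigenvectors.} We claim that there is a constant $s_0>0$ such that, w.h.p.,
\begin{equation}\label{eq:FK}
\ip v{\Lt v}_n\ge\tfrac\beta2\|v\|_n^2\qquad\text{whenever }\pi(\operatorname{supp}v)\le s_0 .
\end{equation}
A unit vector violating this has $\|v\one_S\|_n^2>1/2$, $\|v\|_+^2\le1+\beta$ and $\ip v{\varphi_k}_n^2\le s_0^{1/2}\|\varphi_k^2\|_n$. The last norm is bounded w.h.p.\ by Lemma \ref{lem:U}. For small $s_0$ this contradicts Proposition \ref{prop:key}(b) with $\tau=1/(4+4\beta)$, which proves the claim.

Let $\Lt u=\lambda u$ with $\lambda\le\Lambda$ and $\|u\|_n=1$. For $t\ge s_0^{-1/2}$, Chebyshev's inequality shows that \eqref{eq:FK} applies to $v=(u-t)_+$. Since $(v_i-v_j)^2\le(v_i-v_j)(u_i-u_j)$ and $v_i^2\le v_iu_i$,
\[
\tfrac\beta2\|v\|_n^2\le\ip v{\Lt u}_n\le\Lambda\|v\|_n^2+\Lambda t\|v\|_n\,\pi(u>t)^{1/2}.
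\]
Also $\|v\|_n\ge t\,\pi(u>2t)^{1/2}$. Therefore
\[
\pi(u>2t)\le(4\Lambda/\beta)^2\pi(u>t)\le2^{-2-2/\eta}\pi(u>t).
\]
Iterating this for $u$ and for $-u$ gives $\sum_i\pi_i|u_i|^{2/\eta}\le C$. By H\"older's inequality and \eqref{eq:mass},
\begin{equation}\label{eq:tail}
\|u\one_{S^c}\|_n^2\le C\pi(S^c)^{1-\eta}\le Cb^{-2+9\eta}.
\end{equation}

\smallskip\noindent\textbf{Step four: part (i).} Let $\Pi$ project onto the first $M$ eigenvectors of $\Lt$, and put $\Lb'=\Lt-(1-\Pi)\Wb(1-\Pi)$. This self-adjoint matrix has $\lambda_1(\Lt),\dots,\lambda_M(\Lt)$ among its eigenvalues, at some positions $i_1<\dots<i_M$. Moreover, $\Lb'-\Lb=\Pi\Wb+(1-\Pi)\Wb\Pi$ has norm at most $2\|\Wb\Pi\|\le Cb^{-1+\eps}$, by \eqref{eq:tail}. Weyl's inequality gives $|\lambda_{i_k}(\Lb)-\lambda_k(\Lt)|\le Cb^{-1+\eps}$, so (i) follows from (iv).

\smallskip\noindent\textbf{Step five: part (v).} Let $d=1$. By Lemma \ref{lem:line}, w.h.p.\ all eigenvalues in $(0,\Lambda]$ come from one component $\mathcal C$, and $\|v\one_{\mathcal C}\|_n\le\|v\one_S\|_n+o(1)\|v\|_+$ for all $v$. Suppose that $\mathcal C$ has more than $M$ eigenvalues in $[0,\Lambda]$. Some unit vector in the span of their eigenvectors is then orthogonal to $\varphi_1,\dots,\varphi_M$, and the last inequality contradicts (iii). One eigenvalue on $\mathcal C$ is zero, so $(0,\Lambda]$ contains at most $M-1$ eigenvalues. Part (i) supplies $M-1$ of them.
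\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}\label{sec:prop}
\begin{proof}
We work on the event of Lemma \ref{lem:holes}, with $C_0$ large. All estimates are uniform over $\|v\|_+\le1$. A quantity is \emph{negligible} if it is $O(b^{-m})$ for every $m$. Functions on $\Z^d$ are regarded as step functions on $\R^d$.

\smallskip\noindent\textbf{Interpolation.} Let $\chi$ equal one on $\Omega_3$, vanish off $\Omega_2$, and be affine in $V$ in between. Then $|\nabla\chi|\le C(\log b)^{-1/2}$, so $u=\chi v$ satisfies $\|u\|_+\le C$. Put $f_z=\bar u_z$ for $z\in\cG$. On each hole $H$, let $f$ be constant and equal to its value at a chosen cell of $\partial^+H$. Holes have Euclidean diameter $O(r\log n)$, so a $Cr$-neighborhood of the support of $f$ lies in $\Omega_1$. Define
\begin{gather*}
\omega_i=(u_i-f_{z(i)})\one(z(i)\notin\cH),\qquad f_z^\sharp=r^{-1}\max_{z'\approx z}|f_z-f_{z'}|,\\
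G_z=r^{-1}\max\{|f_z-f_{z'}|:z'\sim z,\ z'\in\cG\}\ \text{ for }z\in\cG,\qquad G_z=0\ \text{ otherwise}.
\end{gather*}
Cells of $\cG$ inside $\Omega_1$ have $N_z\asymp a\varrho_z$. If $z\notin\cH$, all cells $z'\approx z$ belong to $\cG$, so $f_z^\sharp\le\sum_{z'\approx z}G_{z'}$. If in addition $Q_z$ meets $\Omega_2$, then $D_i\asymp a\varrho_z$ on $Q_z$. Since $a^2/(na)=r^d$, inequality \eqref{eq:cell1} for $u$ gives
\begin{equation}\label{eq:regular}
\|\omega\|_n\le Cr,\qquad \|\omega\|_++\|G\|_\cF+\|f\one_{\cH^c}\|_\cF+\|f^\sharp\one_{\cH^c}\|_\cF\le C .
\end{equation}

For $d\ge2$ we must also estimate $f$ on $\cH$. Let $q=2d/(d+1)$. Its H\"older conjugate $q'=2d/(d-1)$ is also its Sobolev exponent. The $L^q$ norms below are unweighted. Because $\partial^+H$ is connected, the oscillation of $f$ on $H\cup\partial^+H$ is at most $r\sum_{y\in\partial^+H}G_y$. Hence
\[
f_z^\sharp\le C\sum_{H:\,z\in H^*}\ \sum_{y\in H^*}G_y\qquad(z\in\cH).
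\]
The holes are disjoint, so the sets $H^*$ have bounded overlap. By Cauchy--Schwarz and H\"older,
\[
\|f^\sharp\one_\cH\|_{L^q}^q\le Cr^d\sum_H|H^*|^{1+q/2}\Big(\sum_{y\in H^*}G_y^2\Big)^{q/2}\le C\Big(r^d\sum_H|H^*|^{2d+1}\Big)^{1-q/2}\|G\|_{L^2}^q .
\]
This is negligible by \eqref{eq:holes}, since $\varrho\ge1/b$ on $\Omega_1$ implies $\|G\|_{L^2}\le Cb$. Together with \eqref{eq:regular} and $|\Omega_1|\le C(\log b)^{d/2}$, the discrete Sobolev inequality now gives $\|f\|_{L^{q'}}\le C\|f^\sharp\|_{L^q}\le b^2$. The volume of $\cH$ is negligible, so
\begin{equation}\label{eq:irregular}
\|f^\sharp\one_\cH\|_{L^q},\quad \|f^\sharp\one_\cH\|_{L^1},\quad \|f\one_\cH\|_{L^2}\quad\text{are negligible}.
\end{equation}

\smallskip\noindent\textbf{Comparison of the forms.} We claim that, for deterministic $\phi$ bounded in $\cP$,
\begin{equation}\label{eq:forms}
\ip\phi{v-\omega}_n=\ip f{w_r\phi}_\cF+\Op(b^{-1/2}),\qquad E_n(\phi,v-\omega)=\ip f{\cA_r\phi}_\cF+\Op(b^{-1/2}).
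\end{equation}
Introduce the masses and fluxes
\[
Y_z=\sum_{i\in Q_z}\pi_i\phi(X_i),\qquad F_{zz'}=\frac1{m_2nar^2}\sum_{i\in Q_z,\,j\in Q_{z'}}\Kb_{ij}(\phi(X_i)-\phi(X_j)).
\]
Their deterministic counterparts are $\bar Y_z=\int_{Q_z}\phi w_r\varrho^2$ and $\bar F_{zz'}=\frac n{n-1}\E F_{zz'}$.

By \eqref{eq:mass}, the vertices of $S^c$ and the edges touching them contribute $O(b^{-2+7\eta})=O(b^{-1})$ to $\|\phi\|_+^2$. The vectors $v-\omega$ and $u-\omega$ are bounded in $\|\cdot\|_+$ and agree on $S$. The second equals $f_{z(i)}$ whenever $z(i)\notin\cH$. By Cauchy--Schwarz, the left sides of \eqref{eq:forms} are therefore, up to $O(b^{-1/2})$,
\begin{equation}\label{eq:sums}
\sum_{z\notin\cH}f_zY_z\qquad\text{and}\qquad\sum_{z,z'\notin\cH}(f_z-f_{z'})F_{zz'} .
\end{equation}
Both $Y_z$ and $F_{zz'}$ are sums over pairs of samples, and disjoint pairs are independent. For cells in $\Omega_1$ we have $1\le\nu_z\le n$. Counting overlapping pairs, and including the terms $i=j$, we obtain
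\[
\E(Y_z-\bar Y_z)^2+r^2\,\E(F_{zz'}-\bar F_{zz'})^2\le Ce^{C|\ell z|}\frac{\nu_z^3}{(na)^2}\le Ce^{C|\ell z|}\frac{r^{2d}\varrho_z^3}a .
\]
Consequently
\[
\E\sum_{\ell z\in\Omega_1}\frac1{r^d\varrho_z^2}\Big[(Y_z-\bar Y_z)^2+r^2\sum_{z'\approx z}(F_{zz'}-\bar F_{zz'})^2\Big]\le\frac Ca\int e^{C|x|}\varrho\le\frac Ca .
\]
The random sum here does not depend on $v$. By Cauchy--Schwarz and \eqref{eq:regular}, we may replace $Y,F$ by $\bar Y,\bar F$ in \eqref{eq:sums} at a cost $\Op(a^{-1/2})$. Next, $|\bar Y_z|\le Cr^d$ and $|\bar F_{zz'}|\le Cr^{d-1}$. By \eqref{eq:irregular}, restoring the terms that involve $\cH$ has negligible cost. The complete sums are $\ip f{w_r\phi}_\cF$ and, by \eqref{eq:sym}, $\ip f{\cA_r\phi}_\cF$. This proves \eqref{eq:forms}.

\smallskip\noindent\textbf{Proof of (a).} Since $\|f\|_\cF\le C$, \eqref{eq:forms} gives $\ip{(\Lb-\lambda)\phi}{v-\omega}_n=\Op(r^{2J}+b^{-1/2})$. To handle $\omega$, put $\xi_i=D_i((\Lb-\lambda)\phi)_i$. Given $X_i=x\in\Omega_1$, this is a sum of independent terms, with mean
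\[
(n-1)r^dm_0\varrho(x)(\cA_r\phi-\lambda w_r\phi)(x)-g(0)\lambda\phi(x)
\]
and variance at most $Ca\varrho(x)r^{-2}e^{C|x|}$. On the support of $\omega$ we have $X_i\in\Omega_1$ and $D_i\ge ca\varrho(X_i)$. So the squared norm of $(\Lb-\lambda)\phi$ on this support is at most
\[
\frac C{na^2}\sum_{X_i\in\Omega_1}\frac{\xi_i^2}{\varrho(X_i)} .
\]
As $a\varrho\ge1$ on $\Omega_1$, its expectation is at most
\[
\frac C{a^2}\int\big(a^2\varrho^2r^{4J}+a\varrho r^{-2}\big)e^{C|x|}dx\le C\Big(r^{4J}+\frac1{ar^2}\Big).
\]
With $\|\omega\|_n\le Cr$ we get $\ip{(\Lb-\lambda)\phi}\omega_n=\Op(r^{2J}+a^{-1/2})$, which proves (a).

\smallskip\noindent\textbf{Proof of (b).} Let $\tilde f(x)$ be the average of $f$ over $x+[0,\ell]^d$. This function is Lipschitz and compactly supported, with $|\nabla\tilde f|\le Cf^\sharp$ and $|\tilde f-f|\le rf^\sharp$. For $d\ge2$ we also have $\|\tilde f\|_{L^{q'}}\le b^2$, so $\|\tilde f\one_\cH\|_{L^2}$ is negligible. By \eqref{eq:regular} and \eqref{eq:irregular}, $\|\tilde f-f\|_\cF=o(1)$.

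Apply \eqref{eq:hardy} to $\tilde f$. The part of the last integral over $\cH$ is at most $C\|\tilde f\|_{L^{q'}}\|f^\sharp\one_\cH\|_{L^q}=o(1)$, and is absent for $d=1$. The rest is at most $C\||x|\tilde f\|_\cF$. Thus, in every dimension,
\[
\|(1+|x|)\tilde f\|_\cF\le C,\qquad \|\nabla\tilde f\|_{L^{2d/(d+1)}(|x|\le R)}\le C_R\quad\text{for all }R .
\]
By the Rellich--Kondrachov theorem, these bounds confine $\tilde f$ to a fixed compact subset of $\cF$. Given $\tau'>0$, there is then a deterministic $M'$ with $\|\tilde f\|_\cF^2\le\tau'+\sum_{k\le M'}\ip{\tilde f}{\varphi_k}_\cF^2$. By \eqref{eq:regular} and \eqref{eq:forms}, $\ip{\tilde f}{\varphi_k}_\cF=\ip v{\varphi_k}_n+\op(1)$. Finally, $\|v\one_S\|_n\le\|\omega\|_n+C\|f\|_\cF$. Taking $\tau'$ small proves (b).
\end{proof}

\appendix
\section{Standard facts}
\paragraph{Probability.} A binomial variable with mean $\nu$ leaves $[\nu/2,2\nu]$ with probability at most $2e^{-\nu/8}$. It exceeds $t\ge6\nu$ with probability at most $2^{-t}$, so its $L^k$ norm is at most $C_k\max(1,\nu)$. The Efron--Stein inequality states that $\operatorname{Var}F\le\sum_i\E(F-F_i)^2$, where $F$ is a function of independent variables and $F_i$ is any function of all but the $i$-th. See \cite{BLM}.

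If $m$ disjoint sets each contain at most $t$ samples in expectation, then
\begin{equation}\label{eq:gap}
\mathbb P(\text{none of them is empty})\le C\sqrt n\exp(-me^{-t}).
\end{equation}
For a Poisson sample this holds without the prefactor, and such a sample has size $n$ with probability at least $c/\sqrt n$.

\paragraph{Boundaries.} If $H$ and $\Z^d\setminus H$ are connected for $\sim$, then so are the inner and outer vertex boundaries of $H$. We recall the argument of Tim\'ar \cite{Tim}. Split the edges leaving $H$ into two nonempty classes. Some cycle uses exactly one edge of each class. The triangles of $(\Z^d,\sim)$ generate its cycles modulo two, so some triangle has an odd number of edges in the first class. This triangle must also have an edge in the second class. The two edges have equal or adjacent endpoints on each side, and the claim follows.

\section{Proof of the remaining statements}\label{app:lemmas}
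\begin{proof}[Proof of Lemma \ref{lem:holes}]
The number of cells with $\ell z\in\Omega_1$ is at most $\min(n,Cr^{-d}(\log b)^{d/2})$, and each has $\nu_z\ge cab^{-1+\eta}$. For $d=1$ this lower bound is $cb^\eta\log n$, so w.h.p.\ no cell is bad.

Let $d\ge2$. Every hole is adjacent to $\cG$, so the complement of a hole is connected. Both boundaries of a hole are therefore connected. The outer one lies in $\cG$, and the inner one consists of bad cells. If the inner boundary has $s$ cells, the hole has diameter at most $s$, and $|H^*|\le Cs^d$.

Among $s$ bad cells, at least half are too full or at least half are too empty. Chernoff's bound for the total count in such a subfamily shows that $s$ given cells are all bad with probability at most $C^se^{-csb^\eta}$. At most $C^s$ connected sets of size $s$ contain a given cell. Summing over $s$, the left side of \eqref{eq:holes} has expectation at most $e^{-cb^\eta}$, and w.h.p.\ no hole has $s>\log n$. Markov's inequality gives \eqref{eq:holes}.

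By \eqref{eq:level}, the samples outside $\Omega_3$ contribute to the two quantities in \eqref{eq:mass}, in expectation, at most
\[
n\int_{\Omega_3^c}\varrho\le nb^{-1+3\eta+o(1)}\qquad\text{and}\qquad C\int_{\Omega_3^c}e^{C|x|}(\varrho^2+\varrho/a)\le b^{-2+6\eta+o(1)} .
\]
It remains to treat the cells of $\cH$ that meet $\Omega_3$. There $e^{C_0|x|}\le b^{o(1)}$, $\E N_z^2\le Ca^2$ and $\E\vol_z^2\le Ca^4$. By Cauchy--Schwarz over cells and \eqref{eq:holes}, they contribute $\Op(nb^{-m})$ and $\Op(b^{-m})$ for every $m$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:U}]
The terms $i=j$ contribute $\Op(1/a)$. The rest has the form $n^{-2}\sum_{i\ne j}k(X_i,X_j)$, where $k(x,y)$ is $r^{-d}h((x-y)/r)$ multiplied by
\[
\frac{(\phi\psi)(x)+(\phi\psi)(y)}{2m_0}\qquad\text{or}\qquad\frac{(\phi(x)-\phi(y))(\psi(x)-\psi(y))}{m_2r^2}.
\]
The mean of $k(X_1,X_2)$ is the stated inner product in $\cF$, and its second moment is $O(r^{-d})$. Since $h$ is even, $\E k(x,X_2)$ equals $\varrho\phi\psi$ or $\varrho\nabla\phi\cdot\nabla\psi$, up to $O(r^2\varrho e^{C|x|})$. In Hoeffding's decomposition \cite{Hoe}, the linear part is therefore the stated term $\zeta_n$ plus $\Op(r^2n^{-1/2})$. The degenerate part has variance at most $Cn^{-2}r^{-d}\le Ca^{-2}$.
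\end{proof}

The next lemma is a random version of the weighted Hardy inequality of Muckenhoupt \cite{Muc}.

\begin{lemma}\label{lem:line}
Let $d=1$ and $b\to\infty$. W.h.p.\ there is a component $\mathcal C$ such that
\[
\|v\one_{\mathcal C}\|_n\le\|v\one_S\|_n+C(\log b)^{-1/4}\|v\|_+\qquad\text{for all }v,
\]
and all positive eigenvalues of $\Lb$ on the other components are at least $c(\log b)^{1/2}$.
\end{lemma}
\begin{proof}
Let $j_0=\lfloor\frac14\log b\rfloor$, and call a cell \emph{central} if $V(\ell z)<j_0$. The central cells form an interval, and w.h.p.\ all are occupied, by Lemma \ref{lem:holes}. So their vertices belong to one component $\mathcal C$. Call $u$ \emph{admissible} if it vanishes on the central cells and, on each other component, $\bar u$ vanishes at the cell closest to the origin. We show that w.h.p.
\begin{equation}\label{eq:line}
\|u\|_n^2\le Cj_0^{-1/2}E_n(u)\qquad\text{for all admissible }u .
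\end{equation}
This implies the lemma. For the second assertion, subtract a constant from an eigenvector on its component. For the first, take $u=(1-\chi')v\one_{\mathcal C}$. Here $\chi'$ is a $1$-Lipschitz cutoff that equals one on $\{V\le\frac13\log b\}$ and vanishes off $\{V\le\frac12\log b\}\subset\Omega_3$.

We treat the right tail; the left one is identical. For $j_0\le j\le2\log n+1$, put
\[
I_j=\{z>0:j\le V(\ell z)<j+1\},\qquad k_j=\max(1,ae^{-j}),\qquad R_z=\frac1{\max(1,N_{z-1}N_z)} .
\]
The $I_j$ are consecutive intervals, and $|I_j|\asymp j^{-1/2}r^{-1}\ge c(\log n)^{3/2}$. For $z\in I_j$, the binomial bounds give $\|R_z\|_{L^8}\le Ck_j^{-2}$ and $\|\vol_z\|_{L^8}\le Ck_j^2$. By the inequalities of Minkowski and Markov, outside an event of probability $C\sum_{j\ge j_0}j^{-2}=o(1)$, all $j$ satisfy
\begin{equation}\label{eq:blocks}
\sum_{z\in I_j}R_z\le Cj^{-1/4}r^{-1}k_j^{-2},\qquad \sum_{z\in I_j}\vol_z\le Cj^{-1/4}r^{-1}k_j^2 .
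\end{equation}
By \eqref{eq:gap}, w.h.p.\ every $I_j$ with $k_j=1$ contains three consecutive empty cells, and no edge crosses them. So if a component meets $I_{j'}$ and $I_j$ with $j'\le j-2$, then $k_{j-1}>1$. It follows that
\begin{equation}\label{eq:decay}
k_j/k_{j'}\le e^{1-(j-j')}\qquad\text{whenever a component meets $I_{j'}$ and $I_j$, with }j'\le j .
\end{equation}

Let $z^-<z$ be successive occupied cells of a component. They are linked, so $z-z^-\le2$. By \eqref{eq:cell1} and \eqref{eq:cell2}, $(\bar u_z-\bar u_{z^-})^2\le CR_z\cE'_z$, where $\cE'_z=\cE_z+\cE_{z-1}+\cE_{z-2}$ is computed from $u$. Put $A_j^2=\sum_{z\in I_j}\cE'_z$. Telescope from the cell where $\bar u$ vanishes, and apply Cauchy--Schwarz in each block. With \eqref{eq:blocks} and \eqref{eq:decay}, this gives
\[
\Big(\sum_{z\in I_j}\vol_z\bar u_z^2\Big)^{1/2}\le Cj_0^{-1/4}r^{-1}\sum_{j_0\le j'\le j}e^{-(j-j')}A_{j'} .
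\]
By Young's convolution inequality, $\sum_z\vol_z\bar u_z^2\le Cj_0^{-1/2}r^{-2}\sum_z\cE_z$. The variation inside the cells is controlled by \eqref{eq:within}, and $\log n\le j_0^{-1/2}r^{-2}$ by (A3). This proves \eqref{eq:line}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Suppose first that $a\le A$ along a subsequence. Choose a ball on which $|\varphi_2|\ge c$. The expected number of isolated vertices in it is at least $cn$. Since this number is at most $n$, it exceeds $cn/2$ with probability at least $c/2$. On that event $\|\one(\Lb=0)\varphi_2\|_n^2\ge c/a\ge c/A$. Also $\E\|\varphi_2\|_n^2\le C/a$, so Markov's inequality gives the claim.

In the remaining case $d=1$, and $1\le a\le A\log n$ along a subsequence. By uniqueness for ordinary differential equations, $\varphi_2$ vanishes on no interval. We can therefore fix a bounded interval on which $|\varphi_2|\ge c$ and $\varrho\le1/(4A)$. Each of its outer thirds contains $cn/\log n$ disjoint intervals of length $2r$, with expected counts at most $\frac12\log n$. By \eqref{eq:gap}, w.h.p.\ each outer third contains an empty one. The set $T$ of vertices between these two gaps is a union of components, so $\Lb\one_T=0$. W.h.p.\ the middle third has at least $cn$ vertices in at most $C/r$ cells. By Cauchy--Schwarz, $\pi(T)\ge cn^2r/(na)=c$. Hence
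\[
\|\one(\Lb=0)\varphi_2\|_n\ge|\ip{\varphi_2}{\one_T}_n|\,\pi(T)^{-1/2}\ge c .
\]
Since $\|\varphi_2\|_n=\Op(1)$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AV} S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.
\bibitem{BP} E. Bae and W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.
\bibitem{BN} M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Comput.} 15, 2003.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory} 4, 2014.
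\bibitem{CG} J. Calder and N. Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60, 2022.
\bibitem{CL} R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21, 2006.
\bibitem{dK} H.-L. de Kergorlay. Which sampling densities are suitable for spectral clustering on unbounded domains? arXiv:2104.02147.
\bibitem{DH1} X. Ding and Y. Hu. On the edge eigenvalues of sparse random geometric graphs. arXiv:2509.07372, version of September 2025.
\bibitem{DH2} X. Ding and Y. Hu. On the edge eigenvalues of sparse random geometric graphs. arXiv:2509.07372, revised version, Theorem 2.2.
\bibitem{Div} V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v cev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.} 20, 2020.
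\bibitem{GLV} N. Garc\'ia Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171.
\bibitem{GT} D. Gilbarg and N. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{Hoe} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{LGLS} C. Li, N. Garc\'ia Trillos, H. Li and L. Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803.
\bibitem{Muc} B. Muckenhoupt. Hardy's inequality with weights. \emph{Studia Math.} 44, 1972.
\bibitem{Pen} M. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.
\bibitem{PY} M. Penrose and X. Yang. On the components of random geometric graphs in the dense limit. arXiv:2501.02676.
\bibitem{Tim} \'A. Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.} 141:475--480, 2013.
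\bibitem{ZR} Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. \emph{Advances in Neural Information Processing Systems} 31, 2018.
\end{thebibliography}
\end{document}
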